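# A Sharp Worst-Case Dwell Time-to-Delay Limit for Switched Linear Oscillators with Long Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average predictor feedback stabilizes a switched linear system with input delay $D$ and dwell time $\tau_d$ when the modes are close to an expected system. A tolerance proportional to $\tau_d/D$ has been described as inherent to this problem, but the available estimates are only sufficient and are exponentially small in $D$. We establish this law, with its best worst-case constant, for single-input plants whose expected system is controllable and Lyapunov stable. The mismatch is measured by $\mu=D(\eta+2\kappa/\tau_d)$, where $\kappa$ is the size of a mode-dependent change of coordinates and $\eta$ is the mismatch that remains after it. When $D\gg1+\tau_d$, average predictor feedback is stabilizing for $\mu<1$, and a cosine-weighted predictor is stabilizing for $\mu<\pi/2$. Conversely, let $\tau_d$ and $D/\tau_d$ be large. If the expected system has an undamped oscillation, then for each $\mu>2\ln(1+\sqrt2)\approx1.763$ there is a family of modes that no causal controller stabilizes. For each $\mu>\pi/2$ there is such a family with only two isospectral modes, around a suitable expected system whose dimension depends on $\mu$. An example also shows that the element-wise mean can fail as expected system while $\mu$ tends to zero for another choice.

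## 1. Introduction

Switching and input delay occur together in vehicles that alternate between throttle and brake, in water networks with on/off pumps, and in control loops closed over networks. In such systems an input is chosen before the modes on which it will act are known. A designer therefore needs to know how different the modes may be, and how much of that restriction a better controller could remove.

Katsanikakis, Bekiaris-Liberis, and Bresch-Pietri (2024) introduced average predictor feedback, which is the predictor-feedback law of a fixed expected system. They prove exponential stability when all modes are sufficiently close to that system. They describe the allowable distance as proportional to the dwell time and inversely proportional to the delay, and they regard this limitation as inherent. Their estimate, however, decays exponentially with the delay, and no converse is proved. Later designs average several predictors (Katsanikakis and Bekiaris-Liberis, 2025a), exploit a known dwell time and optimize the expected system (Katsanikakis and Bekiaris-Liberis, 2025b), or address state-dependent switching (Katsanikakis et al., 2026). These also give sufficient conditions. For a discrete-time integrator with delay $r$ and an uncertain coefficient, Karafyllis and Krstic (2013) show that the nominal predictor tolerates a perturbation of at most $1/(r+1)$, and they propose a nonlinear redesign. That bound concerns one controller and involves no dwell time.

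Our design borrows from $H_\infty$ control of dead-time systems, where one predicts under the worst-case disturbance (Tadmor, 2000; Mirkin, 2003). The constant $\pi/2$ is familiar there, since the delay-type Nehari problem (see Meinsma et al., 2002) for an integrator has the value $2D/\pi$, the norm of the Volterra operator. Converse small-gain theorems, such as that of Shamma and Dahleh (1991), use dynamic perturbations. They do not apply when the only freedom is the timing of switches between two given modes. The use of random parameters to rule out all controllers is in the spirit of Athans et al. (1977).

In this paper we determine how far the 2024 result can be improved for Lyapunov stable expected systems and long delays. We split the mismatch into a part that acts all the time and a part that acts only at switching instants. The first is tolerable up to order $1/D$ and the second up to order $\tau_d/D$. A linear law that does not measure the mode attains these orders with constant $\pi/2$. Our main contribution is a converse for long dwell times, valid for all causal controllers, including nonlinear ones that observe the mode. It is within 13% of $\pi/2$ for every expected system with an undamped oscillation, and it approaches $\pi/2$ for suitable expected systems of growing dimension. To our knowledge, no converse exhibiting the ratio $\tau_d/D$ was previously available.

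Section 2 defines the problem and the control law. Section 3 states and proves the results, Section 4 applies them to a planar oscillator, and Section 5 discusses what remains open.

## 2. Problem Formulation and Control Design

### 2.1 Switched Linear Systems with Input Delay

The plant is
$$\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),\tag{1}$$
with $X\in\mathbb R^q$, $U\in\mathbb R$, and finitely many modes $(A_i,B_i)$. A signal $\sigma$ is *admissible* if it is right-continuous and piecewise constant, and its switching instants are at least $\tau_d>0$ apart. The initial input lies in $L^2(-D,0)$. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and set
$$\Omega(t)=\Big(|X(t)|^2+\int_{t-D}^tU(\theta)^2d\theta\Big)^{1/2}.$$

Given the initial condition, a *causal controller* assigns to each admissible $\sigma$ a locally square-integrable input whose restriction to $[0,t)$ depends only on the restriction of $\sigma$ to $[0,t)$. This covers every well-posed deterministic feedback of the state and mode histories.

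### 2.2 Measure of Mismatch

The expected system $(\bar A,\bar B)$ and the gain $\bar K$ satisfy the following throughout.

**Assumption 1.** The pair $(\bar A,\bar B)$ is controllable, $\bar A+\bar A^T\le0$, and $\bar A+\bar B\bar K$ is Hurwitz.

Every Lyapunov stable matrix satisfies $\bar A+\bar A^T\le0$ in suitable coordinates. The inequality gives $|e^{\bar At}|\le1$ for $t\ge0$.

A family of modes has *mismatch* $(\eta,\kappa)$, where $\eta\ge0$ and $0\le\kappa<1$, if there are matrices $T_i$ such that
$$T_iB_i=\bar B,\qquad|T_i-I|\le\kappa,\qquad|T_iA_iT_i^{-1}-\bar A|\le\eta\tag{2}$$
for all $i$. We define the *index* $\mu$ and the small parameter $\delta$ by
$$\mu=D\Big(\eta+\frac{2\kappa}{\tau_d}\Big),\qquad\delta=\frac{1+\tau_d}{D}.\tag{3}$$

Katsanikakis et al. (2024) use the distance $\epsilon=\max_i\{|A_i-\bar A|,|B_i-\bar B|\}$. For small $\epsilon$, the choice $T_i=I+(\bar B-B_i)B_i^T/|B_i|^2$ gives $\eta,\kappa=O(\epsilon)$ for every family.

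Suppose in addition that the modes are *isospectral*, meaning that every $A_i$ has the characteristic polynomial of $\bar A$. Let $\bar{\mathcal C}$ and $\mathcal C_i$ be the controllability matrices. Then $T_i=\bar{\mathcal C}\mathcal C_i^{-1}$ gives $\eta=0$ and $\kappa=O(\epsilon)$, so that $\mu=O(\epsilon D/\tau_d)$.

### 2.3 Weighted Predictor-Based Control Design

For a parameter $\varphi\in[0,\pi/2)$ we use
$$U(t)=\frac{\bar K}{\cos\varphi}\Big(e^{\bar AD}X(t)+\int_{t-D}^t\cos\Big(\varphi\,\frac{\theta-t+D}{D}\Big)e^{\bar A(t-\theta)}\bar BU(\theta)\,d\theta\Big).\tag{4}$$
For $\varphi=0$ this is average predictor feedback. The law uses neither the mode, nor the dwell time, nor the matrices $T_i$.

## 3. Stability under Predictor Feedback and Its Limits

### 3.1 Main Results

**Theorem 1.** *Let $\bar\mu=1$ if $\varphi=0$, and $\bar\mu=\varphi$ if $0<\varphi<\pi/2$. There is $C>0$, depending only on $\bar A,\bar B,\bar K,\varphi$, with the following property. If the modes satisfy (2) and*
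$$\mu\le\bar\mu-C\delta,\tag{5}$$
*then there are $\rho,\xi>0$ such that all solutions of (1), (4), under all admissible signals, satisfy $\Omega(t)\le\rho e^{-\xi t}\Omega(0)$ for $t\ge0$.*

For integers $n\ge2$ define
$$\mu_n=n\operatorname{arsinh}\Big(\tan\frac{\pi}{2n}\Big).$$
Then $\mu_2=2\ln(1+\sqrt2)\approx1.763$, $\mu_3\approx1.648$, and $\mu_n\to\pi/2$.

**Theorem 2.** *Consider either of two cases.*

*(a) The expected system is any one for which $\bar A$ has an eigenvalue $\mathrm i\omega$ with $\omega>0$. Set $n=2$ and $\Pi=2\pi/\omega$, and let $\eta\ge0$.*

*(b) The integer $n\ge2$ is arbitrary and $\eta=0$. The controllable pair $(\bar A,\bar B)$, with $\bar A$ skew-symmetric, and the number $\Pi$ are those constructed in Lemma 4. They depend only on $n$.*

*Let $0\le\kappa<1$ and suppose that*
$$\mu\Big(1-\frac{\Pi}{\tau_d}-\frac{3n\tau_d}{D}\Big)>\mu_n.\tag{6}$$
*Then there are a family with mismatch $(\eta,\kappa)$, an initial condition, and constants $c_0>0$, $\lambda>1$ such that, for every causal controller, some admissible signal yields*
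$$\Omega(jD/n)\ge c_0\lambda^j,\qquad j=0,1,2,\dots\tag{7}$$
*The family has at most four modes. If $\eta=0$, it has two isospectral modes.*

**Theorem 3.** *Let $\bar A$ have an eigenvalue on the imaginary axis, and fix $\bar K$ and $\mu>1$. For all large $D$ and every $\tau_d$, the law (4) with $\varphi=0$ fails to stabilize the family $(\bar A\pm(\mu/D)I,\bar B)$, which has index $\mu$.*

**Remark 1.** For a given expected system, let $\mu^*(D,\tau_d)$ be the supremum of the numbers $\mu_0$ such that every family of index at most $\mu_0$ can be exponentially stabilized by a causal controller. As $\tau_d\to\infty$ and $D/\tau_d\to\infty$, Theorems 1 and 2 give
$$\frac\pi2\le\liminf\mu^*\le\limsup\mu^*\le\mu_n,$$
with $n=2$ in case (a) and any prescribed $n$ in case (b). Thus $\pi/2$ is the largest constant that holds for all expected systems. By Theorems 1 and 3, the corresponding constant for average predictor feedback with a fixed gain is $1$. In this worst-case sense, that law can be improved by exactly the factor $\pi/2$.

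**Remark 2.** Case (a) holds for every division of $\mu$ between its two terms. In the regime of Remark 1, the worst-case tolerance for $\kappa$ therefore grows in proportion to the dwell time, while that for $\eta$ stays of order $1/D$.

### 3.2 Proof of Theorem 1

We first fix notation and prove three lemmas. Write $\tau=\tau_d$. Condition (5) gives $\mu<2$, hence $\kappa\le\delta$. It also gives $\delta\le2/C$, so $\delta$ is as small as needed once $C$ is large.

Fix $t_f>0$ and let $\|\cdot\|$ be the norm of $L^2(0,t_f)$. For a function $f$ on $[0,\infty)$, extended by zero to negative times, put
$$f^\#(t)=\sup_{t-\tau\le s\le t}|f(s)|.$$
Since $(f^\#)^\#(t)\le f^\#(t)+f^\#(t-\tau)$, we have $\|(f^\#)^\#\|\le2\|f^\#\|$.

The letter $c$ denotes constants that depend only on $\bar A,\bar B,\bar K,\varphi$. The letter $R$ denotes $\Omega(0)$ times a constant that may also depend on $D,\tau$, and the modes, but not on $\sigma$, $t_f$, or the initial condition.

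By (4), $|U(t)|$ is at most a constant times $\Omega(t)$. Moreover,
$$\frac{d}{dt}\Omega^2\le(2|A_\sigma|+|B_\sigma|^2)|X|^2+U(t)^2.$$
Hence there is $a_0>0$, independent of $\sigma$, such that
$$\Omega(t)\le e^{a_0(t-s)}\Omega(s),\qquad t\ge s\ge0.\tag{8}$$

**Lemma 1.** (Spreading each switch over one dwell time.) *There is a locally absolutely continuous function $Y$ such that $\dot Y=\bar AY+\bar BU(t-D)+w$ and*
$$|w|\le(1+\delta)\frac\mu DX^\#,\qquad|Y-X|\le3\delta X^\#.\tag{9}$$

*Proof.* At a switching instant $t_k$, the function $T_\sigma X$ jumps by $J_k=(T_{\sigma(t_k)}-T_{\sigma(t_k^-)})X(t_k)$, and $|J_k|\le2\kappa|X(t_k)|$. On the disjoint intervals $[t_k,t_k+\tau)$ set
$$Y(t)=T_{\sigma(t)}X(t)-\Big(1-\frac{t-t_k}{\tau}\Big)e^{\bar A(t-t_k)}J_k,$$
and elsewhere set $Y=T_\sigma X$. Then $Y$ is continuous. It satisfies the stated equation with
$$w=(T_\sigma A_\sigma T_\sigma^{-1}-\bar A)T_\sigma X+\tau^{-1}e^{\bar A(t-t_k)}J_k,$$
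where the last term is present only on $[t_k,t_k+\tau)$. Thus $|w|\le(\eta(1+\kappa)+2\kappa/\tau)X^\#$ and $|Y-X|\le3\kappa X^\#$. Since $\kappa\le\delta$, (9) follows. $\square$

Let $\gamma=\varphi/D$, and use the transport variable $u(x,t)=U(t-D+x)$, $0\le x\le D$ (see Krstic, 2009). Define
$$p(x,t)=\frac1{\cos\gamma x}\Big(e^{\bar Ax}Y(t)+\int_0^x\cos(\gamma y)e^{\bar A(x-y)}\bar Bu(y,t)\,dy\Big),\qquad P(t)=p(D,t).$$

**Lemma 2.** (Energy estimate for the weighted predictor.) *We have $\dot P=\bar AP+\bar BU+F$, where*
$$\|Y\|\le\frac D{\bar\mu}\|w\|+\|P\|+R,\qquad\|F\|\le c\Big(\|w\|+\frac{\|P\|}{D}\Big)+R.\tag{10}$$

*Proof.* Put
$$g(x,t)=e^{\bar Ax}w(t)+\gamma\int_0^x\sin(\gamma y)e^{\bar A(x-y)}\bar Bu(y,t)\,dy-\gamma\sin(\gamma x)\,p(x,t).$$
Differentiation gives, almost everywhere,
$$p_x=\bar Ap+\gamma\tan(\gamma x)p+\bar Bu,\qquad p_t=p_x+\frac{g}{\cos\gamma x},\qquad g_x=\bar Ag-\frac{\gamma^2p}{\cos\gamma x}.\tag{11}$$
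To compute $p_t$, first substitute $\theta=t-D+y$ in the integral, so that no derivative of $U$ is needed. At $x=D$, the first two identities give the equation for $P$, with
$$F=\gamma\tan(\varphi)P+\frac{g(D,\cdot)}{\cos\varphi}.$$

Let $V(t)=\int_0^D|p(x,t)|^2dx$, so that $V(0)^{1/2}\le R$. From (11) and $g^T\bar Ag\le0$ we obtain
$$\gamma^2\partial_t|p|^2\le\partial_x\big(\gamma^2|p|^2-|g|^2\big).$$
Integrate over $[0,D]\times[0,t_f]$, and use $p(0,t)=Y(t)$, $g(0,t)=w(t)$, and $V(t_f)\ge0$. This gives
$$\gamma^2\|Y\|^2+\|g(D,\cdot)\|^2\le\|w\|^2+\gamma^2\|P\|^2+\gamma^2V(0).$$
The bound on $F$ follows for every $\varphi$, and the bound on $Y$ follows for $\varphi>0$.

For $\varphi=0$ we have $p_t=p_x+e^{\bar Ax}w$. Integration along characteristics shows that
$$Y(t)-\int_0^{\min\{t,D\}}e^{\bar Ax}w(t-x)\,dx$$
equals $p(t,0)$ for $t<D$ and $P(t-D)$ for $t\ge D$. Young's convolution inequality then gives $\|Y\|\le D\|w\|+\|P\|+R$. $\square$

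**Lemma 3.** (Smallness of the predictor state.) *Under (4), if $C$ is large enough,*
$$\|P^\#\|\le c\delta\|X^\#\|+R,\qquad\|F\|\le\frac cD\|X^\#\|+R.\tag{12}$$

*Proof.* The law (4) reads $U=\bar K(P+N)$, where $N=e^{\bar AD}(X-Y)/\cos\varphi$. By (9), $\|N^\#\|\le c\delta\|X^\#\|$. Lemma 2 gives
$$\dot P=(\bar A+\bar B\bar K)P+\bar B\bar KN+F.$$
Hence $|P|\le\Gamma|P(0)|+\Gamma*|N|+\Gamma*|F|$, where $\Gamma(t)=ce^{-at}$ for $t\ge0$ and $a>0$ depends only on $\bar A+\bar B\bar K$. Taking local suprema,
$$P^\#\le\Gamma^\#|P(0)|+\Gamma*N^\#+\Gamma^\#*|F|.$$
The integral of $\Gamma^\#$ is at most $c(1+\tau)$. Young's inequality, (9), and (10) yield
$$\|P^\#\|\le c\delta\|X^\#\|+c(1+\tau)\|F\|+R\le c\delta\big(\|X^\#\|+\|P^\#\|\big)+R.$$
For small $\delta$ we absorb $\|P^\#\|$ into the left side, which gives the first bound. The second follows from (9) and (10). $\square$

*Proof of Theorem 1.* For $t\ge D$, the function $Z(t)=Y(t)-P(t-D)$ satisfies $\dot Z=\bar AZ+w(t)-F(t-D)$. Solving from time $t-\tau$ gives, for $t\ge D+\tau$,
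$$Y^\#(t)\le|Y(t-\tau)|+2P^\#(t-D)+\int_{t-\tau}^t\big(|w(s)|+|F(s-D)|\big)ds.$$
On $[0,D+\tau]$ we have $Y^\#\le R$ by (8) and (9). Therefore
$$\|Y^\#\|\le\|Y\|+2\|P^\#\|+\tau(\|w\|+\|F\|)+R.$$
Also $\|X^\#\|\le\|Y^\#\|+6\delta\|X^\#\|$. Substituting (9), (10), and (12), we arrive at
$$\|X^\#\|\le\Big(\frac\mu{\bar\mu}+c\delta\Big)\|X^\#\|+R.$$
If $C>c\bar\mu$, condition (5) makes the coefficient smaller than one. Then $\|X^\#\|\le R$, and so $\|U\|\le c(\|P\|+\|N\|)\le R$. Letting $t_f\to\infty$ gives $\int_0^\infty\Omega^2dt\le a_1\Omega(0)^2$, with $a_1$ independent of $\sigma$.

We conclude by the argument of Datko (1972). The integral bound and (8) give $\Omega(t)\le a_2\Omega(0)$ for some $a_2$. Time shifts of admissible signals are admissible, so $\Omega(t)\le a_2\Omega(s)$ for all $s\le t$. Hence $t\,\Omega(t)^2\le a_2^2a_1\Omega(0)^2$. Thus $\Omega$ is at least halved over every interval of length $4a_2^2a_1$, which proves uniform exponential stability. $\square$

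### 3.3 Proof of Theorem 2

The proof has two steps. We first show that the timing of the switches can apply any reflection from a finite set to a part of the state. We then find sequences of reflections whose effect no delayed input can cancel.

Let $d=1$ in case (a) and $d=n$ in case (b). Let $\mathcal H$ be the set of symmetric signed permutation matrices of size $d$. Each $H\in\mathcal H$ satisfies $H^2=I$ and $-H\in\mathcal H$.

**Lemma 4.** (Selection of a reflection by timing.) *In case (a), and for a suitable $(\bar A,\bar B,\Pi)$ in case (b), there are a symmetric matrix $S$ with $|S|=1$ and a matrix $\Theta_0\in\mathbb R^{q\times d}$ with orthonormal columns that have the following properties. The function $\Theta(t)=e^{\bar At}\Theta_0$ is $\Pi$-periodic, $(\bar A+\bar A^T)\Theta(t)=0$, and for each $H\in\mathcal H$ there is a time $t_H$ with*
$$S\Theta(t_H)=\Theta(t_H)H.\tag{13}$$

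*Proof.* (a) Let $\bar Az=\mathrm i\omega z$ with $z\neq0$. Then $z^*(\bar A+\bar A^T)z=0$, and semidefiniteness gives $(\bar A+\bar A^T)z=0$. So $\bar A$ is skew-symmetric on the invariant plane spanned by the real and imaginary parts of $z$, and $e^{\bar At}$ rotates this plane by the angle $\omega t$. Take a unit vector $\Theta_0$ in the plane, and set $\Theta_1=\Theta(\pi/(2\omega))$ and $S=\Theta_0\Theta_0^T-\Theta_1\Theta_1^T$. Then (13) holds at time $0$ for $H=1$ and at time $\pi/(2\omega)$ for $H=-1$.

(b) Let $\Pi$ be the number of elements of $\mathcal H$, and list them as $H^{(0)},\dots,H^{(\Pi-1)}$. The state space is $(\mathbb C^n)^\Pi$, regarded as a real Euclidean space. Let $\mathcal S$ be the cyclic shift that moves block $j$ to block $j+1$.

Since $\mathcal S$ is unitary, it has an orthonormal eigenbasis $z_r$ with eigenvalues $e^{\mathrm i\omega_r}$. By adding multiples of $2\pi$, choose the $\omega_r$ positive and distinct. Define the complex-linear map $\bar A$ by $\bar Az_r=\mathrm i\omega_rz_r$, and set $\bar B=\sum_rz_r$. As a real system, this is an orthogonal sum of planar oscillators with distinct frequencies, each excited by the input. Hence $\bar A$ is skew-symmetric and the pair is controllable. Moreover, $e^{\bar A}=\mathcal S$ and $\mathcal S^\Pi=I$.

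Let $S$ act as $H^{(j)}$ on block $j$, and let $\Theta_0$ embed $\mathbb R^n$ in block $0$. Then $\Theta(j)$ embeds $\mathbb R^n$ in block $j$, so (13) holds for $H^{(j)}$ at time $j$. $\square$

The family in Theorem 2 is indexed by $\iota,r\in\{-1,1\}$:
$$T_\iota=I+\iota\kappa S,\qquad A_{\iota,r}=T_\iota^{-1}\bar AT_\iota+r\eta I,\qquad B_{\iota,r}=T_\iota^{-1}\bar B.\tag{14}$$
It has mismatch $(\eta,\kappa)$, and it reduces to two isospectral modes when $\eta=0$. Put $h=D/n$ and call $[kh,(k+1)h)$ *stage* $k$.

**Lemma 5.** (Dynamics over one stage.) *Under (6) there is $\beta>\mu_n/n$ with the following property. For every sequence $H_0,H_1,\ldots\in\mathcal H$ there is an admissible signal, depending on stage $k$ only on $k$ and $H_k$, for which $y_k=\Theta(kh)^TT_{-1}X(kh)$ satisfies*
$$y_{k+1}=e^{\beta H_k}y_k+f_k.\tag{15}$$
*Here $f_k$ is a linear function of the restriction of $U$ to $[(k-n)h,(k-n+1)h)$, and this function depends only on $k$ and $H_k$.*

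*Proof.* Condition (6) implies $h>3\tau_d$. Let
$$m=2\Big\lfloor\frac{h-\tau_d}{2(\tau_d+\Pi)}\Big\rfloor\ \ge\ \frac{h}{\tau_d+\Pi}-3.$$
Stage $k$ starts with $\iota=-1$, and $\iota$ changes $m$ times during it. Since $m$ is even, the stage ends with $\iota=-1$. The $j$th change, to the value $\iota$, takes place at the instant of
$$[\,kh+j(\tau_d+\Pi)-\Pi,\ kh+j(\tau_d+\Pi)\,)$$
that is congruent to $t_{\iota H_k}$ modulo $\Pi$. Throughout the stage, take $r=H_k$ in case (a) and $r=1$ in case (b). The changes of $\iota$ are at least $\tau_d$ away from each other and from the ends of the stage, so the signal is admissible.

Let $y(t)=\Theta(t)^TT_{\iota(t)}X(t)$. Between switches, Lemma 4 gives
$$\dot y=r\eta y+\Theta(t)^T\bar BU(t-D).$$
At a change to the value $\iota$, (13) gives $\Theta^TT_{\pm\iota}=(I\pm\kappa H_k)\Theta^T$. Since $X$ is continuous, $y$ is multiplied by
$$(I+\kappa H_k)(I-\kappa H_k)^{-1}=\exp\Big(H_k\ln\frac{1+\kappa}{1-\kappa}\Big).$$
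Variation of constants now gives (15) with $\beta=\eta h+m\ln\frac{1+\kappa}{1-\kappa}$. The logarithm is at least $2\kappa$, so
$$n\beta\ge\eta D+2\kappa\Big(\frac D{\tau_d+\Pi}-3n\Big)\ge\mu\Big(1-\frac\Pi{\tau_d}-\frac{3n\tau_d}D\Big)>\mu_n.\qquad\square$$

We generate the matrices $H_k$ from signs $s_0,s_1,\ldots\in\{-1,1\}$, with $s_j=1$ for $j<0$. Let $e_0,\dots,e_{d-1}$ be the standard basis of $\mathbb R^d$, and put $v_j=s_je_{j\bmod d}$. Define $H_k$ by
$$H_kv_{k-a}=v_{k-(n-1-a)},\qquad a=0,\dots,n-1.\tag{16}$$
In case (a) this means $H_k=s_ks_{k-1}$. In case (b), $H_k$ reverses the orthonormal basis $v_{k-n+1},\dots,v_k$. In both cases $H_k\in\mathcal H$, and $H_k$ is unchanged when $s_{k-n+1},\dots,s_k$ are all negated.

**Lemma 6.** (A growing costate.) *Let $\beta>\mu_n/n$. There are $\lambda>1$ and a unit vector $(b_1,\dots,b_{n-1})$ such that the unit vectors $\psi_k=\sum_{a=1}^{n-1}b_av_{k-a}$ satisfy, for all choices of signs,*
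$$e^{\beta H_k}\psi_{k+1}=\lambda\psi_k+b_1\cosh(\beta)\,v_k.\tag{17}$$

*Proof.* With the convention $b_n=0$, define a nonnegative matrix $M_\beta$ by
$$(M_\beta b)_a=\cosh(\beta)\,b_{a+1}+\sinh(\beta)\,b_{n-a},\qquad a=1,\dots,n-1.$$
Let $\alpha=\pi/(2n)$ and $\beta_0=\mu_n/n$, so that $\sinh\beta_0=\tan\alpha$ and $\cosh\beta_0=1/\cos\alpha$. For $b_a=\cos a\alpha$ we have $b_{n-a}=\sin a\alpha$, and hence
$$(M_{\beta_0}b)_a=\frac{\cos((a+1)\alpha)+\sin\alpha\,\sin a\alpha}{\cos\alpha}=\cos a\alpha.$$
So $M_{\beta_0}$ has the eigenvalue $1$.

Since $\tanh$ is increasing, $M_\beta\ge(\cosh\beta/\cosh\beta_0)M_{\beta_0}$ entrywise. By the Perron–Frobenius theorem, $M_\beta$ has an eigenvalue $\lambda\ge\cosh\beta/\cosh\beta_0>1$ with a nonnegative unit eigenvector. Let $b$ now denote this eigenvector.

We have $\psi_{k+1}=\sum_{a=0}^{n-1}b_{a+1}v_{k-a}$, and (16) gives $H_k\psi_{k+1}=\sum_{a=0}^{n-1}b_{n-a}v_{k-a}$. The identity $e^{\beta H_k}=\cosh(\beta)I+\sinh(\beta)H_k$ then yields (17). $\square$

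*Proof of Theorem 2.* Take $X(0)=T_{-1}^{-1}\Theta_0\psi_0$ and zero initial input, and fix a causal controller. Each sign sequence determines a signal through (16) and Lemma 5, and hence a solution. Put $\chi_k=\psi_k^Ty_k$. It depends only on the signs with index below $k$, and $\chi_0=1$. By (15), (17), and the symmetry of $H_k$,
$$\chi_{k+1}=\lambda\chi_k+b_1\cosh(\beta)\,v_k^Ty_k+\psi_{k+1}^Tf_k.\tag{18}$$

Let $\mathbb E_j$ denote the uniform average over the signs with index at least $j$, the earlier signs being fixed. Take $j\ge0$ and $k=j+n-1$. We show that $\mathbb E_j$ annihilates the last two terms of (18).

The term $v_k^Ty_k$ is odd in $s_k$, so its average is zero. For the other term, note that $f_k$ involves only input values before time $jh$. By causality these do not depend on $s_j,\dots,s_k$. Negating all of $s_j,\dots,s_k$ therefore leaves $H_k$ and $f_k$ unchanged, while it negates $\psi_{k+1}$. Hence $\mathbb E_j[\psi_{k+1}^Tf_k]=0$, however large the input is. We obtain
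$$\mathbb E_j\chi_{j+n}=\lambda\,\mathbb E_j\chi_{j+n-1}.\tag{19}$$

Let $Q_j=\mathbb E_j\chi_{j+n-1}$, which is a function of $s_0,\dots,s_{j-1}$. The initial input is zero, so $f_k=0$ for $k<n$, and (18) gives $Q_0=\lambda^{n-1}\ge1$. By (19), the mean of $Q_{j+1}$ over the two values of $s_j$ equals $\lambda Q_j$. We can thus choose $s_0,s_1,\dots$ successively so that $Q_j\ge\lambda^j$ for all $j$.

Finally, for every continuation of the signal after time $jh$, the state $X((j+n-1)h)$ is obtained from $X(jh)$ and the input on $[jh-D,jh)$. These data are common to all continuations. Gronwall's inequality gives $|Q_j|\le\Omega(jh)/c_0$, where $c_0>0$ depends only on the family and on $D$. This proves (7). $\square$

### 3.4 Proof of Theorem 3

We state the next lemma in a form that also serves Section 4.

**Lemma 7.** (Instability in a constant mode.) *Let $\bar Az=\mathrm i\omega z$ with $\omega$ real and $z\ne0$. Consider (4) with $\varphi=0$ and fixed $\bar K$, with $(\bar A,\bar B)$ replaced by $(\hat A,\hat B)$, where $\hat A=\nu\bar A$ and $\nu>0$. Apply it to a constant mode $(A,B)$ with $TAT^{-1}=\hat A+\Delta$ and $TB=\hat B$. Suppose that, as $D\to\infty$,*
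$$\nu\to1,\qquad\hat B\to\bar B,\qquad T\to I,\qquad D\Delta\to\Delta_0,$$
*where $\Delta_0z=\varsigma z$. If*
$$1-\varsigma\,\frac{1-e^{-\zeta}}{\zeta}\tag{20}$$
*has a zero with $\operatorname{Re}\zeta>0$, then the closed loop has an unbounded solution for all large $D$.*

*Proof.* Let $s=\mathrm i\nu\omega+\zeta/D$ with $\operatorname{Re}\zeta>0$, and let $G=\int_0^De^{(\hat A-sI)\theta}d\theta$. Suppose that $Y_0\ne0$, $P_0$, and $U_0$ satisfy
$$\begin{aligned}Y_0&=G\Delta Y_0+e^{-sD}P_0,\\(sI-\hat A)P_0&=\hat BU_0+e^{\hat AD}\Delta Y_0,\\U_0&=\bar K\big(P_0+e^{\hat AD}(T^{-1}-I)Y_0\big).\end{aligned}\tag{21}$$
The matrix $sI-\hat A$ is invertible, and $(sI-\hat A)G=I-e^{(\hat A-sI)D}$. The first two equations therefore imply
$$(sI-\hat A-\Delta)Y_0=e^{-sD}\hat BU_0,\qquad P_0=e^{\hat AD}Y_0+G\hat BU_0.$$
Hence $X=e^{st}T^{-1}Y_0$, $U=e^{st}U_0$ solves the closed loop, and its real or imaginary part is unbounded.

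It remains to solve (21). All limits below are locally uniform in $\zeta$. The matrix $sI-\hat A-\hat B\bar K$ has a bounded inverse for large $D$, so the last two equations express $P_0$ as $Y_0$ multiplied by a matrix that tends to zero.

The eigenvalue $\mathrm i\omega$ is simple: it is semisimple because $e^{\bar At}$ is bounded, and its eigenspace is a line by controllability. Thus $G/D$ tends to $(1-e^{-\zeta})/\zeta$ times the rank-one spectral projector onto $z$. After $P_0$ is eliminated, the determinant of the first equation is analytic in $\zeta$ and tends to (20). By Hurwitz's theorem it has a zero with $\operatorname{Re}\zeta>0$ for all large $D$. $\square$

*Proof of Theorem 3.* Keep the signal in the mode $\bar A+(\mu/D)I$, and apply Lemma 7 with $\nu=1$, $\hat B=\bar B$, $T=I$, and $\varsigma=\mu$. On the positive real axis, (20) tends to $1-\mu<0$ at zero and to $1$ at infinity. So it has a positive zero. $\square$

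## 4. Example

Consider an oscillator whose impedance switches while its frequency stays equal to one:
$$A_\pm=\begin{bmatrix}0&\varrho^{\mp1}\\-\varrho^{\pm1}&0\end{bmatrix},\qquad B_\pm=\frac1{1\mp\kappa}\begin{bmatrix}0\\1\end{bmatrix},\qquad\varrho=\frac{1+\kappa}{1-\kappa}.\tag{22}$$
This is the family (14) with $\eta=0$, $S=\operatorname{diag}(1,-1)$, and
$$\bar A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\bar B=\begin{bmatrix}0\\1\end{bmatrix}.$$
Its distance from $(\bar A,\bar B)$ is $\epsilon=2\kappa/(1-\kappa)$.

Fix $\bar K$ and $\mu_0>0$, and let $\epsilon=\mu_0\tau_d/D$. Then $\mu\to\mu_0$ as $D/\tau_d\to\infty$. For large $\tau_d$ and $D/\tau_d$, Theorems 1 and 2 give the following.

| Value of $\mu_0=\epsilon D/\tau_d$ | Conclusion for (22) |
|---|---|
| $\mu_0<1$ | The law (4) with $\varphi=0$ is stabilizing. |
| $\mu_0<\pi/2$ | The law (4) with fixed $\varphi\in(\mu_0,\pi/2)$ is stabilizing. |
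| $\mu_0>2\ln(1+\sqrt2)$ | No causal controller is stabilizing. |

The tolerance of this two-mode planar plant is thus of exact order $\tau_d/D$ in the original measure $\epsilon$.

The example also bears on the choice of the expected system. Katsanikakis et al. (2024) suggest the element-wise mean or a minimizer of $\epsilon$. For two modes the mean is such a minimizer, and here it equals
$$\hat A=\nu\bar A,\qquad\hat B=\frac{\bar B}{1-\kappa^2},\qquad\nu=\frac{1+\kappa^2}{1-\kappa^2}.$$
Its frequency $\nu$ differs from that of both modes.

Take $\kappa=D^{-1/2}$ and keep the signal in the mode $+$. Lemma 7 applies with $T=(I+\kappa S)/(1-\kappa^2)$, $\Delta=(1-\nu)\bar A$, and $\varsigma=-2\mathrm i$. With $v=\zeta+2\mathrm i$, the function (20) vanishes in the right half-plane exactly when $ve^v=2\mathrm ie^{2\mathrm i}$.

The set $\{|ve^v|=2,\ \operatorname{Re}v\ge0\}$ is an arc from $-2\mathrm i$ to $2\mathrm i$, with one point on each ray from the origin. Along it, $\arg v+\operatorname{Im}v$ varies continuously from $-(\pi/2+2)$ to $\pi/2+2$. It therefore takes the value $\pi/2+2-2\pi$ at an interior point. This point gives a zero of (20) with $\operatorname{Re}\zeta>0$.

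Consequently, for each fixed $\bar K$ and all large $D$, the predictor built on the mean fails, whatever the dwell time. Now take $\tau_d=D^{3/4}$. The index relative to $(\bar A,\bar B)$ is $\mu=2D^{-1/4}\to0$, so the same law built on $(\bar A,\bar B)$ is stabilizing. It would even tolerate a mismatch larger by a factor of order $D^{1/4}$. With long dwell times, matching the spectrum of the modes can matter more than minimizing the distance to them.

## 5. Conclusions and Discussion

For controllable, Lyapunov stable expected systems and $D\gg1+\tau_d$, average predictor feedback tolerates every index below $1$, and a cosine weight raises this to $\pi/2$. For long dwell times, no causal controller can guarantee a larger constant over all expected systems, even with two isospectral modes. This proves, for oscillatory plants, the dwell time-to-delay limitation described by Katsanikakis et al. (2024).

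Several questions remain. For a fixed oscillatory expected system, including the planar one, we locate the asymptotic constant only between $\pi/2$ and $2\ln(1+\sqrt2)$. The examples that approach $\pi/2$ have rapidly growing dimension. The converse needs a dwell time longer than the period $\Pi$, and Theorem 3 does not cover gains that vary with the delay. Expected systems that are not Lyapunov stable are outside the scope of these results.

## References

Athans, M., Ku, R., and Gershwin, S.B. (1977). The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty. *IEEE Trans. Autom. Control*, 22(3), 491–495.

Datko, R. (1972). Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.*, 3(3), 428–445.

Karafyllis, I. and Krstic, M. (2013). Robust predictor feedback for discrete-time systems with input delays. *Int. J. Control*, 86. arXiv:1212.0767.

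Katsanikakis, A. and Bekiaris-Liberis, N. (2025a). Input delay compensation for a class of switched linear systems via averaging exact predictor feedbacks. *European Control Conference*. arXiv:2503.08446.

Katsanikakis, A. and Bekiaris-Liberis, N. (2025b). Stabilization of linear switched systems with long constant input delay via average or averaging predictor feedbacks. arXiv:2506.03908.

Katsanikakis, A., Bekiaris-Liberis, N., and Bresch-Pietri, D. (2024). Average predictor-feedback control design for switched linear systems. arXiv:2410.22044.

Katsanikakis, A., Bekiaris-Liberis, N., and Bresch-Pietri, D. (2026). Predictor-feedback stabilization of linear switched systems with state-dependent switching and input delay. arXiv:2603.20027.

Krstic, M. (2009). *Delay Compensation for Nonlinear, Adaptive, and PDE Systems*. Birkhäuser.

Meinsma, G., Mirkin, L., and Zhong, Q.-C. (2002). A Nehari theorem for continuous-time FIR systems. *Int. Symp. Mathematical Theory of Networks and Systems*.

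Mirkin, L. (2003). On the extraction of dead-time controllers and estimators from delay-free parametrizations. *IEEE Trans. Autom. Control*, 48(4), 543–553.

Shamma, J.S. and Dahleh, M.A. (1991). Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. *IEEE Trans. Autom. Control*, 36(7), 838–847.

Tadmor, G. (2000). The standard $H_\infty$ problem in systems with a single input delay. *IEEE Trans. Autom. Control*, 45(3), 382–397.
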